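# How Many Gains Must Vary? Sharp Limits on Output-Only Identification of Coupled Feedback Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known, time-varying actuation gains can identify a nonnegative feedback network from its outputs. Woo (2026) showed that a varying gain exposes one row and one column of the resolvent, and asked whether the remaining *dark block* is identified. We determine how many of the $n$ gains must vary.

Under Woo's assumptions, all of them must. If one gain is constant, every network has observationally equivalent networks with spectral radius arbitrarily close to one.

Fewer suffice when the disturbances are i.i.d. in time and mutually independent, the clearing noise is independent across channels, and gains can move one at a time. For $n\ge5$ and almost every entrywise positive network, conditional moments up to order $1,2,3,4$ identify the network exactly when at least
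$$n,\qquad \lceil n/2\rceil,\qquad 2,\qquad 1$$
gains vary, respectively. The spectral radius alone has the same thresholds. Here the post-window noise has an unknown law with nonsingular covariance, and orders three and four require nonzero clearing-noise cumulants of that order.

For Gaussian noise the bound $\lceil n/2\rceil$ applies to every statistic of the data. More generally, suppose $g$ constant-gain channels have Gaussian noise. Then more than $g$ varying gains generically suffice, and fewer than $g$ fail under nondegenerate Gaussian post-window noise.

## I. Introduction

A supervisor of coupled feedback loops seldom sees all of their gains move. Some funds grow while others keep their size, and some demand-response contracts are revised while others stay fixed. The quiet loops still carry disturbances and still affect the stability margin. A monitor that relies on gain variation therefore needs to know how much of the network it can see through the gains that do move.

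Woo [1] introduced an output-only framework for this setting, motivated by leveraged-fund rebalancing [2]. The loop matrix is $\Phi\,\mathrm{diag}(\gamma_t)$, with $\Phi$ unknown and $\gamma_t$ disclosed, and an unknown constant confound is added to the response. Theorem 3 of [1] recovers the resolvent rows and columns that belong to varying gains. It thus recovers the whole network when every gain varies. Section V-A of [1] leaves open whether joint variation also determines the block between the constant-gain channels.

We show that it does not, and then determine how much can be gained from independence of the channel noises. A varying gain modulates the noise that circulates in the network as well as the mean response. This reveals every joint cumulant of the circulating noise that involves a varying channel. Cumulants among the remaining channels stay confounded with the post-window noise. The thresholds below come from deciding when the revealed cumulants determine the network.

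*Contributions.* (i) We compute the exact identified set under the assumptions of [1]. A single constant gain rules out every nontrivial upper confidence bound on the spectral radius (Theorem 1). (ii) For independent noise that is non-Gaussian on the constant-gain channels, we give a necessary and sufficient path condition (Theorem 2). (iii) For independent noise and generic positive networks, we show that each Gaussian constant-gain channel costs one varying gain, up to an explicit boundary case (Theorem 3). (iv) In the same setting, and for $n\ge5$, we find the exact threshold at each moment order up to four (Theorem 4). (v) With Gaussian noise and fewer than half of the gains varying, we construct an open set of networks with spectral radius near zero that are equivalent to networks with spectral radius near one (Proposition 1). This construction needs large post-window noise.

Table I summarizes the thresholds. Every uniqueness statement is global: the competing network may be sparse, nongeneric, or far from the truth.

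**Table I.** Least number of varying gains that identifies almost every positive network, $n\ge5$.

| Clearing noise | Information used | Gains | Source |
|---|---|---|---|
| Unrestricted, as in [1] | full law | $n$ | sufficiency [1]; necessity Thm. 1 |
| Independent | conditional mean | $n$ | Thm. 4 |
| Independent | moments to order 2 | $\lceil n/2\rceil$ | Thm. 4 |
| Independent Gaussian | full law | $\lceil n/2\rceil$ | Thm. 3 |
| Independent, nonzero third cumulants | moments to order 3 | $2$ | Thm. 4 |
| Independent, nonzero fourth cumulants | moments to order 4 | $1$ | Thms. 2, 4 |

Note: sufficiency uses Assumption 3. The lower bounds in rows 3–5 take post-window noise with nonsingular covariance, Gaussian in row 4.

## II. Related Work

Three lines of work are close to this one.

*Network identification.* Identifiability of dynamic networks is usually characterized by the placement of excitations and measurements [3], [4]. Generic local identifiability need not imply generic global identifiability there [5], so a Jacobian computation would not settle our question. Our coordinates come from the standard Schur-complement elimination of nodes, which also underlies dynamical structure functions [6]. The closest result is the cross-identification theorem of [1]. Lemma 2 below is its finite-difference form.

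*Interventions in cyclic linear models.* With arbitrary confounding and surgical interventions, the pair condition of [7] requires an intervention on every variable. Changes in noise variances identify a fixed structure in [8], [9]. With unknown sensors, all or all but one of the nodes must be targeted [10]. That paper also exploits the rotational ambiguity of an untouched Gaussian block, a classical device that reappears in Remark 2. For a directly observed Ornstein–Uhlenbeck process, one intervention per strongly connected component suffices up to scale, under graph and nondegeneracy conditions [11]. In our model the mean response and the residual law each contain an unrestricted additive nuisance, so the information lies in differences between regimes.

*Independent component analysis.* Classical ICA tolerates one Gaussian source [12] and has been applied to cyclic models [13]. We borrow differentiation of the log characteristic function away from the origin [14], and the elementary uniqueness arguments for tensor decompositions with independent factors [15]. Removing a background by comparing cumulants across data sets is the idea of [16], [17]. Here the background has an arbitrary law, and the data sets differ by a rank-one change of the mixing matrix. To our knowledge, the resulting thresholds and their matching constructions are new.

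## III. Problem Formulation

### A. Observation model

We use the model of [1] with its pre-window regressor. With $\Gamma_t=\mathrm{diag}(\gamma_t)$,
$$r_{2,t}=\Phi\Gamma_t(r_{1,t}+r_{2,t})+v_t,\qquad r_{\mathrm{on},t}=-\theta r_{2,t}+Cr_{1,t}+w_t. \tag{1}$$
The outputs $r_{1,t},r_{\mathrm{on},t}\in\mathbb R^n$ and the gains $\gamma_t$ are observed, and $\theta\in(0,1]$ is known. The coupling $\Phi$ and the confound $C$ are unknown. So are the laws of the clearing noise $v$ and the post-window noise $w$. Setting $R(\gamma)=(I-\Phi\Gamma)^{-1}$ and dropping the time index gives
$$r_{\mathrm{on}}=B(\gamma)r_1+\varepsilon(\gamma),\qquad B(\gamma)=C-\theta\,(R(\gamma)-I),\qquad \varepsilon(\gamma)=w-\theta R(\gamma)v. \tag{2}$$

The gains range over a compact design $\mathcal D\subset(0,\infty)^n$. After rescaling the columns of $\Phi$, the operating point is $\mathbf 1\in\mathcal D$. The gains in $V=\{1,\dots,k\}$ vary, where $k\ge1$. The other $m=n-k$ channels form the *dark set* $W$, and their gains equal one throughout $\mathcal D$.

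A network is *admissible* if $\Phi\ge0$ and $\rho(\Phi\Gamma)<1$ on $\mathcal D$. Let $\mathcal P$ be the open set of entrywise positive admissible networks. Write $R=R(\mathbf1)$ and $M=R-I$. There is an edge $j\to i$ when $\phi_{ij}>0$, so $M_{ij}>0$ exactly when a path of positive length leads from $j$ to $i$. For a matrix $X$, the symbol $X_j$ denotes column $j$, and $X_J$ denotes the columns indexed by $J$.

**Assumption 1 (The class of [1]).** The process $(r_{1,t},v_t,w_t)$ is stationary, ergodic, independent of the gains, and has finite fourth moments. Moreover $\mathbb E[v\mid r_1]=\mathbb E[w\mid r_1]=0$ and $\mathbb E[r_1r_1^\top]\succ0$.

**Assumption 2 (Independent channel noise).** In addition, the process is i.i.d. in time. The vector $r_1$, the vector $w$, and the $n$ coordinates $v_j$ of $v$ are mutually independent, and $\sigma_j=\mathrm{Var}(v_j)>0$.

Assumption 2 allows any dependence among the coordinates of $w$.

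**Assumption 3 (Separately varying loops).** For each $l\in V$, the design contains $\gamma^{(l)}=\mathbf1+h_le_l$ for some $h_l\ne0$. In the true network, $M_{ll}>0$ for each $l\in V$.

The design condition needs only $k+1$ regimes and follows from the local-support condition of [1]. The second condition says that $l$ lies on a cycle, and it is automatic on $\mathcal P$. Only the uniqueness statements use Assumption 3. The lower bounds hold for every design that keeps the dark gains fixed.

Two models are *equivalent* if their output processes have the same law along every gain path in $\mathcal D$. They *agree to order $d$* if, for every $\gamma\in\mathcal D$, they have the same $B(\gamma)$ and the same moments of $\varepsilon(\gamma)$ up to order $d$. Since $B(\gamma)$ is a regression coefficient, equivalent models share both $B(\gamma)$ and the law of $\varepsilon(\gamma)$. Order one is the moment used in [1].

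A quantity is *identified* if it takes the same value in every equivalent admissible model of the class considered. It is *identified at order $d$* if the same holds for models that agree to order $d$. Tildes mark the competing model.

### B. The resolvent, factored

For admissible $\Phi$, define
$$A=I-\Phi_{WW},\quad G=A^{-1},\quad P=G\Phi_{WV},\quad Q=\Phi_{VW}G,\quad S=\Phi_{VV}+QAP. \tag{3}$$
The matrices $G,P,Q,S$ are nonnegative. Holding $(S,P,Q)$ fixed, put
$$\Phi[\tilde A]=\begin{pmatrix}S-Q\tilde AP& Q\tilde A\\ \tilde AP& I-\tilde A\end{pmatrix},\qquad\text{so that }\Phi[A]=\Phi. \tag{4}$$

**Lemma 1 (Separation of the dark block).** If $\tilde G=\tilde A^{-1}$ exists, the resolvent of $\Phi[\tilde A]$ on $\mathcal D$ is
$$\tilde R(\gamma)=H(\gamma)\begin{pmatrix}I&Q\end{pmatrix}+\begin{pmatrix}0&0\\0&\tilde G\end{pmatrix},\qquad H(\gamma)=\begin{pmatrix}I\\P\Gamma_{VV}\end{pmatrix}(I-S\Gamma_{VV})^{-1}. \tag{5}$$
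If also $\Phi[\tilde A]\ge0$ and $\tilde G\ge0$, then $\Phi[\tilde A]$ is admissible.

*Proof.* Multiplication verifies
$$I-\Phi[\tilde A]\Gamma=\begin{pmatrix}I&-Q\\0&I\end{pmatrix}\begin{pmatrix}I-S\Gamma_{VV}&0\\0&\tilde A\end{pmatrix}\begin{pmatrix}I&0\\-P\Gamma_{VV}&I\end{pmatrix}.$$
The case $\tilde A=A$ shows that $I-S\Gamma_{VV}$ is invertible, with inverse $R(\gamma)_{VV}\ge0$. Inverting the three factors gives (5). If $\tilde G\ge0$, then $\tilde R(\gamma)\ge0$. Finally, a nonnegative matrix $L$ has $\rho(L)<1$ if and only if $(I-L)^{-1}$ exists and is nonnegative [18]. ∎

By (5), the residual depends on the noise through a pair $(y,b)$ that does not involve the gains:
$$\varepsilon(\gamma)=b-\theta H(\gamma)y,\qquad y=v_V+Qv_W,\qquad z=Gv_W,\qquad b=w-\theta\begin{pmatrix}0\\z\end{pmatrix}. \tag{6}$$
Whenever we replace $\Phi$ by $\Phi[\tilde A]$, we keep $r_1$ and set
$$\tilde C=C+\theta\,\mathrm{diag}(0,\tilde G-G). \tag{7}$$
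Then $\tilde B(\gamma)=B(\gamma)$ on all of $\mathcal D$.

**Lemma 2 (Cross identification from $k+1$ regimes).** Under Assumption 3, any admissible model with the same $B$ has the same rows and columns of $R$ indexed by $V$. Its network is therefore of the form (4).

*Proof.* Fix $l\in V$ and write $h=h_l$ and $\nu=M_{ll}$. We have $I-\Phi\Gamma^{(l)}=(I-\Phi)(I-hM_le_l^\top)$, so
$$R(\gamma^{(l)})=ER,\qquad E=I+cM_le_l^\top,\qquad c=\frac{h}{1-h\nu}. \tag{8}$$
The $(l,l)$ entry of $R(\gamma^{(l)})$ is $(1+\nu)/(1-h\nu)$ and is positive, so $h\nu<1$.

The difference $R(\gamma^{(l)})-R$ is determined by $B$. Its $(l,l)$ entry is $h$ times $\nu(1+\nu)/(1-h\nu)$. On the interval $\{\nu\ge0,\ h\nu<1\}$ this function has derivative $(1+2\nu-h\nu^2)/(1-h\nu)^2>0$. Hence $\nu$ and $c$ are determined.

Column $l$ of the difference is $c(1+\nu)M_l$, and row $l$ is $c\nu\,e_l^\top R$. Since $\nu>0$, both $M_l$ and $e_l^\top R$ are determined. The identities $R_{VV}=(I-S)^{-1}$, $R_{WV}=PR_{VV}$ and $R_{VW}=R_{VV}Q$ then determine $(S,P,Q)$. ∎

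## IV. Identifiability Under Unrestricted Noise

**Theorem 1 (Exact identified set).** Consider the class of Assumption 1, with $m\ge1$.

(i) Every admissible $\Phi[\tilde A]$ belongs to a model that generates the same output sample paths as the true one. Under Assumption 3, no other network is equivalent to $\Phi$.

(ii) For $0<s\le1$, the network $\Phi[sA]$ is admissible and has spectral radius at least $1-s$ in every regime.

(iii) If $\Phi\in\mathcal P$, no entry of $\Phi$ and no entry of the dark block $M_{WW}$ is identified.

*Proof.* (i) Keep $w$, use (7), and set
$$\tilde v_W=\tilde AGv_W,\qquad \tilde v_V=v_V+Q(v_W-\tilde v_W). \tag{9}$$
This is a fixed linear map of $v$, so Assumption 1 is preserved. It gives $\tilde y=y$ and $\tilde z=z$. By (6) the outputs coincide. The converse is Lemma 2.

(ii) We have
$$\Phi[sA]=\begin{pmatrix}\Phi_{VV}+(1-s)\Phi_{VW}G\Phi_{WV}& s\Phi_{VW}\\ s\Phi_{WV}&(1-s)I+s\Phi_{WW}\end{pmatrix}\ge0$$
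and $(sA)^{-1}=G/s\ge0$, so Lemma 1 applies. The spectral radius of a nonnegative matrix is at least each of its diagonal entries.

(iii) If $\Phi>0$, every entry of the displayed matrix changes with $s$. The dark block changes by $(1/s-1)G$, and $G>0$. ∎

This answers the question of [1] in the negative, for every pattern of joint variation and every statistic.

**Remark 1 (No stability certificate).** Suppose a statistic $U$ satisfies $\Pr\{U\ge\rho(\Phi)\}\ge1-\alpha$ throughout the class. By (i) and (ii), every model has $\Pr\{U\ge1-s\}\ge1-\alpha$ for all $s\in(0,1]$. Hence $\Pr\{U\ge1\}\ge1-\alpha$, whatever the sample size. The argument uses the freedom of $C$, which grows like $1/s$ along the family.

If no gain varies, the construction reduces to $I-\tilde\Phi=s(I-\Phi)$ and $\tilde v=sv$, which also preserves Assumption 2. One varying gain is therefore always necessary, for $\Phi$ and for $\rho(\Phi)$.

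## V. What Independent Noise Reveals

The map (9) generally correlates the channel noises, so independence can exclude it. From now on both the true and the competing model satisfy Assumption 2, and Assumption 3 is in force for uniqueness statements. Let $\kappa_{p,j}$ be the $p$th cumulant of $v_j$. Let $\psi_j$ be its log characteristic function, which is $C^4$ near zero. Write $\Sigma=\mathrm{diag}(\sigma_j)_{j\in W}$, and let $\mathrm{off}(X)$ denote the off-diagonal part of $X$.

### A. Identified cumulants

**Lemma 3.** Let $l\in V$. If two models are equivalent, then for $\xi$ near zero,
$$\sum_jR_{lj}\,\psi_j'(R_j^\top\xi)=\sum_jR_{lj}\,\tilde\psi_j'(\tilde R_j^\top\xi). \tag{10}$$
If they agree to order $d\le4$, then for $2\le p\le d$,
$$\sum_j\kappa_{p,j}R_{lj}\,R_j^{\otimes(p-1)}=\sum_j\tilde\kappa_{p,j}R_{lj}\,\tilde R_j^{\otimes(p-1)}. \tag{11}$$
In particular, agreement to order two implies
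$$\mathrm{off}(Q\Sigma Q^\top)=\mathrm{off}(Q\tilde\Sigma Q^\top),\qquad G\Sigma Q^\top=\tilde G\tilde\Sigma Q^\top. \tag{12}$$

*Proof.* By Lemma 2 the models share row $l$ of $R$ and the matrix $E$ of (8). Put $\Psi(\xi)=\sum_j\psi_j(R_j^\top\xi)$. Evaluate the log characteristic functions of $\varepsilon(\gamma^{(l)})$ and $\varepsilon(\mathbf1)$ at $-\xi/\theta$ and subtract. The contribution of $w$ cancels, leaving $\Psi(E^\top\xi)-\Psi(\xi)$. Thus $f=\Psi-\tilde\Psi$ satisfies $f(E^\top\xi)=f(\xi)$ near zero.

Since $M_{ll}>0$, we can write $\xi=\zeta+\tau e_l$ with $M_l^\top\zeta=0$. Then $E^\top\xi=\zeta+\lambda\tau e_l$, where $\lambda=1/(1-h_lM_{ll})$ is positive and different from one. Iterate the identity in the direction that contracts $\tau$. Continuity gives $f(\zeta+\tau e_l)=f(\zeta)$ for small $\zeta$ and $\tau$. Hence $\partial f/\partial\xi_l=0$, which is (10).

The same argument, applied to the cumulant polynomial $\sum_j\kappa_{p,j}(R_j^\top\xi)^p$, gives (11).

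For $p=2$, (11) says that $\mathrm{Cov}(Rv,(Rv)_V)$ is shared. We have $(Rv)_V=R_{VV}y$ and $(Rv)_W=PR_{VV}y+z$. So $\mathrm{Cov}(y)=\mathrm{Cov}(v_V)+Q\Sigma Q^\top$ and $\mathrm{Cov}(z,y)=G\Sigma Q^\top$ are shared. Since $\mathrm{Cov}(v_V)$ is diagonal, (12) follows. ∎

**Lemma 4.** Suppose $R_{lj}>0$ for some $l\in V$. If the models are equivalent and $v_j$ is non-Gaussian, then $R_j$ is proportional to a column of $\tilde R$. The same holds if they agree to order four and $\kappa_{4,j}\ne0$.

*Proof.* By the local form of Marcinkiewicz's theorem [19], a nondegenerate law whose characteristic function is the exponential of a polynomial near zero is Gaussian. So $\psi_j^{(4)}(\eta)\ne0$ for some arbitrarily small $\eta$. Differentiate (10) three times and evaluate where $R^\top\xi=\eta e_j$. This gives
$$\sum_i\alpha_iR_i^{\otimes3}=\sum_i\beta_i\tilde R_i^{\otimes3},\qquad\alpha_j\ne0.$$
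In the second case, (11) with $p=4$ is already such an identity.

Contract one index with row $j$ of $R^{-1}$. The result is $\alpha_jR_jR_j^\top=\tilde RD\tilde R^\top$ for a diagonal matrix $D$. Since $\tilde R$ is invertible, $D$ has exactly one nonzero entry. ∎

**Theorem 2 (Path criterion).** Suppose every dark channel has non-Gaussian noise. An admissible $\Phi$ satisfying Assumption 3 is identified if and only if every dark channel has a directed path to $V$. If this holds and $\kappa_{4,j}\ne0$ for all $j\in W$, then $\Phi$ is identified at order four.

In particular, two regimes that differ in a single gain identify every irreducible network with such noise.

*Proof.* Suppose the paths exist. By Lemmas 2 and 4, every column of $R$ is proportional to a column of $\tilde R$. Both matrices are nonnegative and invertible. So $R=\tilde R\Pi D$, with $\Pi$ a permutation matrix and $D$ a positive diagonal matrix. Equivalently, $I-\tilde\Phi=\Pi D(I-\Phi)$. Each row of $I-\Phi$ and of $I-\tilde\Phi$ has exactly one positive entry, on the diagonal, so $\Pi=I$. The rows of $R$ indexed by $V$ are shared and contain a nonzero entry in every column, so $D=I$.

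Conversely, suppose $j\in W$ has no path to $V$, so that $Q_j=0$. Obtain $\tilde A$ by multiplying row $j$ of $A$ by $s\in(0,1)$. Then $Q\tilde A=QA$, and both $\Phi[\tilde A]$ and $\tilde A^{-1}$ are nonnegative. The map (9) only replaces $v_j$ by $sv_j$. Theorem 1(i) therefore gives a different equivalent network within Assumption 2. ∎

### B. Matching two models

The next lemma is a converse to Lemma 3. It lets the post-window noise absorb changes confined to the dark channels.

**Lemma 5.** Let $\Phi[\tilde A]$ be admissible, and let $\tilde v$ be a clearing noise as in Assumption 2. Suppose
$$\begin{gathered}\mathrm{Cov}(\tilde y)=\mathrm{Cov}(y),\qquad \mathrm{Cov}(\tilde z,\tilde y)=\mathrm{Cov}(z,y),\\ \Omega:=\mathrm{Cov}(w)+\theta^2\,\mathrm{diag}\big(0,\ \mathrm{Cov}(z)-\mathrm{Cov}(\tilde z)\big)\succ0.\end{gathered} \tag{13}$$

(a) For a suitable $\tilde w$, the models agree to order two.

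(b) Suppose $(y,z)$ and $(\tilde y,\tilde z)$ also share all third cumulants with at least one argument from the first vector. Then, for a suitable $\tilde w$, the models agree to order three.

(c) Suppose $w$ is Gaussian. Suppose each of $v$ and $\tilde v$ is the sum of the same vector $v^\circ$ and an independent centered Gaussian vector, and $(\tilde G-G)v^\circ_W=0$. Then $\tilde w\sim N(0,\Omega)$ makes the models equivalent.

*Proof.* By (6) and (7), it suffices to match $(y,b)$. Cumulants with an argument from $y$ do not depend on $w$. Those of $b$ alone are sums of a cumulant of $w$ and one of $-\theta(0,z)$. Choosing $\mathrm{Cov}(\tilde w)=\Omega$ proves (a).

For (b), we need a centered $\tilde w$ with covariance $\Omega$ and a prescribed symmetric third-moment tensor. Write that tensor as $\sum_ic_ia_i^{\otimes3}$. Take independent centered two-point variables $\chi_i$ with variance $\eta$ and third moment $c_i$. These exist because two-point laws attain every skewness. For small $\eta$, the matrix $\Omega-\eta\sum_ia_ia_i^\top$ is positive definite. Add an independent Gaussian vector with this covariance to $\sum_i\chi_ia_i$.

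In (c), each of $(y,b)$ and $(\tilde y,\tilde b)$ is the same linear function of $v^\circ$ plus an independent centered Gaussian vector. The total covariances agree by (a), so the Gaussian parts have the same law. Independence over time extends the equality to the whole record. ∎

If $\Phi\in\mathcal P$ and $\mathrm{Cov}(w)\succ0$, then admissibility and $\Omega\succ0$ hold automatically for $(\tilde G,\tilde\Sigma)$ near $(G,\Sigma)$. We use this without further comment.

### C. Generic position

For $\Phi\in\mathcal P$, let $u$ and $x$ be positive left and right Perron vectors with $u^\top x=1$. The Perron root of $R$ is $\mu=1/(1-\rho(\Phi))$. Suppose $G$ moves with velocity $\dot G$ while $(S,P,Q)$ stays fixed. Then
$$\dot\mu=u_W^\top\dot G\,x_W,\qquad u_W^\top G=\mu\,(u_W^\top-u_V^\top Q). \tag{14}$$
The first formula is eigenvalue perturbation applied to (5). The second follows from $u^\top R=\mu u^\top$ and $R_W=R_VQ+\binom0G$.

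**Lemma 6.** Fix the noise laws. Almost every $\Phi\in\mathcal P$ has the following properties.

(a) Any $\min\{k,m\}$ columns of $Q$ are linearly independent. So are any $\min\{\binom k2,m\}$ of the matrices $\mathrm{off}(Q_jQ_j^\top)$.

(b) If $k\ge2$, the $n$ ratios $R_{2j}/R_{1j}$ are distinct.

(c) For every $J\subseteq W$ with $|J|>k$, we have $x_J\notin\mathrm{range}(\Sigma_{JJ}Q_J^\top)$.

(d) Suppose $k=1$, $m\ge4$, and $\kappa_{3,j}\ne0$ on $W$. Put $q=Q^\top$ and $\Lambda=\mathrm{diag}(\kappa_{3,j}q_j)$. Then $\Sigma q$, $\Lambda q$, $\Lambda u_W$ and $x_W$ are linearly independent.

*Proof.* The set $\mathcal P$ is connected, because decreasing entries preserves stability. Each property follows from the nonvanishing of finitely many real-analytic functions on $\mathcal P$. It suffices to show that none of these functions vanishes identically.

(a) With the other blocks fixed, $\Phi_{VW}\mapsto Q$ is an invertible linear map. So each rank condition needs only one real matrix $Q$ as a witness. Use distinct columns $e_i$ for the first condition and distinct columns $e_i+e_{i'}$, $i<i'$, for the second.

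(b) The image of $\mathcal P$ under $\Phi\mapsto R$ is open.

For the remaining parts, conjugate $\Phi$ by $\mathrm{diag}(I,D)$, where $D=\mathrm{diag}(\delta_j)$ has positive diagonal. This preserves $\mathcal P$ and sends $(Q,u_W,x_W)$ to $(QD^{-1},D^{-1}u_W,Dx_W)$.

(c) Start from a network with $\mathrm{rank}\,Q_J=k$. After conjugation and row scaling, the matrix $[\Sigma_{JJ}Q_J^\top,\ x_J]$ becomes $[\Sigma_{JJ}Q_J^\top,\ D_{JJ}^2x_J]$. Its last column can be any positive vector, so rank $k+1$ is attained.

(d) Suppose $u_W$ is proportional to $q$. Then (14) makes $q^\top$ a left eigenvector of $G$, so $\Phi_{VW}=q^\top A$ is a left eigenvector of $\Phi_{WW}$. This fails when the entries of $\Phi_{WW}$ are all equal and those of $\Phi_{VW}$ are not. Start from such a network, and number the dark channels so that $u_1/q_1\ne u_2/q_2$.

After conjugation, multiply row $j$ of the $m\times4$ matrix of the four vectors by $\delta_j^2/(\kappa_{3,j}q_j^2)$. The row becomes
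$$(\alpha_j\delta_j,\ \ 1,\ \ u_j/q_j,\ \ \beta_j\delta_j^3),$$
with nonzero constants $\alpha_j,\beta_j$. In the determinant of the first four rows, the coefficient of $\delta_3\delta_4^3$ is $\pm\alpha_3\beta_4(u_1/q_1-u_2/q_2)\ne0$. ∎

## VI. How Many Gains Must Vary

### A. Identification from the full law

**Theorem 3 (One varying gain per Gaussian dark channel).** Fix noise laws satisfying Assumption 2, and let $g$ be the number of dark channels whose noise is Gaussian.

(i) Suppose $g<k$, or $g=k$ and $m\le\binom k2$. Under Assumption 3, almost every $\Phi\in\mathcal P$ is identified.

In the next two parts, let $w$ be Gaussian with nonsingular covariance.

(ii) If $g>k$, no $\Phi\in\mathcal P$ is identified, and for almost every $\Phi\in\mathcal P$ neither is $\rho(\Phi)$. Both failures persist when the law of $v$ is known.

(iii) Suppose $g=k$ and $m>\binom k2$, and every $v_j$ has an independent nondegenerate Gaussian summand. Then no $\Phi\in\mathcal P$ is identified.

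When all noise is Gaussian we have $g=m$, and generic identification holds exactly when $k>m$ or $k=m\ge3$. The least sufficient number of varying gains is then $\lceil n/2\rceil$, except that $n=2$ and $n=4$ need one more.

*Proof.* Let $J\subseteq W$ be the set of Gaussian dark channels.

(i) The case $g=0$ is Theorem 2. Otherwise the hypothesis forces $k\ge2$. Take $\Phi$ as in Lemma 6, and consider an equivalent model.

For $j\in W\setminus J$, Lemma 4 makes $R_j$ proportional to some $\tilde R_i$. The first two rows of $R$ and $\tilde R$ agree. Lemma 6(b) therefore gives $i=j$, and the first row shows that the factor is one. Thus $\tilde G_j=G_j$ for $j\notin J$.

Next we show that $\tilde\Sigma=\Sigma$. If $m\le\binom k2$, this follows from the first equation of (12) and Lemma 6(a). Suppose instead that $g<k$. For $j\in W\setminus J$, Lemma 6(a) supplies $\zeta$ with $Q_J^\top\zeta=0$ and $Q_j^\top\zeta\ne0$. Multiplying the second equation of (12) by $\zeta$ gives
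$$\sum_{i\in W\setminus J}(\tilde\sigma_i-\sigma_i)(Q_i^\top\zeta)\,G_i=0.$$
The columns of $G$ are independent, so $\tilde\sigma_j=\sigma_j$. Only the $g\le k-1\le\binom k2$ variances in $J$ remain, and the first equation of (12) determines them.

The second equation of (12) now reads $(\tilde G-G)_J\Sigma_{JJ}Q_J^\top=0$. Since $Q_J$ has full column rank, $\tilde G=G$. By Lemma 2, $\tilde\Phi=\Phi$.

(ii) Since $g>k$, there is a nonzero $a\in\mathbb R^W$, supported on $J$, with $Q\Sigma a=0$. For small $s$, set
$$\tilde G=G+s\,\mathbf1a^\top,\qquad\tilde v=v. \tag{15}$$
Then $\tilde y=y$ and $\tilde G\Sigma Q^\top=G\Sigma Q^\top$, so (13) holds. Let $v^\circ$ be $v$ with the entries in $J$ replaced by zero. Lemma 5(c) gives equivalence.

For almost every $\Phi$, Lemma 6(c) lets us choose $a$ with $a^\top x_W\ne0$. Then (14) gives $\dot\mu=(u_W^\top\mathbf1)(a^\top x_W)\ne0$, so the spectral radius changes along the family.

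(iii) If the square matrix $Q_J$ is singular, use (15). Otherwise, use $m>\binom k2$ to choose a nonzero diagonal matrix $D$ with $\mathrm{off}(QDQ^\top)=0$. For small $s$, adjust the Gaussian summands so that
$$\tilde\Sigma=\Sigma+sD,\qquad \mathrm{Cov}(\tilde v_V)=\mathrm{Cov}(v_V)-sQDQ^\top.$$
This preserves $\mathrm{Cov}(y)$. Keep the columns of $G$ outside $J$, and define the others by
$$(\tilde G-G)_J=-s\,GDQ^\top(\tilde\Sigma_{JJ}Q_J^\top)^{-1}.$$
Then $\tilde G\tilde\Sigma Q^\top=G\Sigma Q^\top$. For $s\ne0$ we have $\tilde G\ne G$, because $Q>0$. Lemma 5(c), with $v^\circ_J=0$, gives equivalence. ∎

**Remark 2 (Known noise laws).** Suppose the dark noise is Gaussian and $m\ge k+2$. There is then a nonzero skew-symmetric $\Xi$ with $\Xi\Sigma Q^\top=0$. The matrices $\tilde G=Ge^{s\Sigma\Xi}$ preserve both $G\Sigma Q^\top$ and $G\Sigma G^\top$, and hence the law of $(y,z)$. So no $\Phi\in\mathcal P$ is identified, even if the laws of $v$ and $w$ are both known and even if $w=0$. Complete knowledge of the noise still leaves the requirement $k\ge(n-1)/2$.

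### B. Identification from moments

**Theorem 4 (Sharp threshold at each order).** Let $n\ge5$ and $d\in\{1,2,3,4\}$, and put
$$k_1=n,\qquad k_2=\lceil n/2\rceil,\qquad k_3=2,\qquad k_4=1.$$
Fix noise laws satisfying Assumption 2, with $\mathrm{Cov}(w)\succ0$. If $d\ge3$, assume $\kappa_{d,j}\ne0$ for every $j$.

(i) If $k\ge k_d$ and Assumption 3 holds, almost every $\Phi\in\mathcal P$ is identified at order $d$.

(ii) If $1\le k<k_d$, no $\Phi\in\mathcal P$ is identified at order $d$, and for almost every $\Phi\in\mathcal P$ neither is $\rho(\Phi)$. Both failures persist when the law of $v$ is known.

The case $k=0$ was ruled out in Section IV.

*Proof.* *Order one.* If $k=n$, Lemma 2 determines $R$. If $k<n$, take $\tilde G=G+s\mathbf1\mathbf1^\top$ for small $s$, and keep both noise laws. The map $B$ is unchanged by (7), while $\dot\mu>0$ by (14).

*Order two.* If $k\ge\lceil n/2\rceil$, then $k\ge3$ and $m\le k\le\binom k2$. By Lemma 6(a), the first equation of (12) determines $\Sigma$, and $Q$ has full column rank. The second equation then gives
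$$G=\mathrm{Cov}(z,y)\,Q(Q^\top Q)^{-1}\Sigma^{-1}.$$
If $k<\lceil n/2\rceil$, then $m>k$. Use (15) with $J=W$ and apply Lemma 5(a). The spectral radius moves generically, as in Theorem 3(ii).

*Order three.* Let $k\ge2$. By (11), the two models share the matrices
$$N^{(l)}=R\,\mathrm{diag}(\kappa_{3,j}R_{lj})\,R^\top,\qquad l=1,2.$$
These are invertible, and
$$N^{(2)}(N^{(1)})^{-1}=R\,\mathrm{diag}(R_{2j}/R_{1j})\,R^{-1}=\tilde R\,\mathrm{diag}(R_{2j}/R_{1j})\,\tilde R^{-1}.$$
The eigenvalues are distinct by Lemma 6(b), so $\tilde R_j$ is proportional to $R_j$. The shared first row fixes the scale.

Now let $k=1$, so that $m\ge4$, and keep $\tilde v=v$. Then $\tilde y=y$. In the notation of Lemma 6(d), the cumulants of order at most three that involve both $y$ and $z$ are
$$\mathrm{Cov}(z,y)=G\Sigma q,\qquad \mathrm{cum}(z,y,y)=G\Lambda q,\qquad \mathrm{cum}(z,z,y)=G\Lambda G^\top.$$
Since $m-2\ge2$, there is a nonzero skew-symmetric $\Xi$ with $\Xi\Sigma q=\Xi\Lambda q=0$. Put $X=\Lambda\Xi$ and $\tilde G=Ge^{sX}$. The matrix $X$ is nonzero, annihilates $\Sigma q$ and $\Lambda q$, and satisfies $X\Lambda+\Lambda X^\top=0$. All three cumulants are therefore preserved. Lemma 5(b) gives agreement to order three for small $s$.

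By (14) and $q^\top\Lambda\Xi=0$,
$$\dot\mu=\mu\,(u_W-u_Vq)^\top\Lambda\Xi\,x_W=\mu\,(\Lambda u_W)^\top\Xi\,x_W.$$
Generically, the four vectors of Lemma 6(d) are independent. Complete them to a basis, and let $a$ and $a'$ be the dual vectors of $\Lambda u_W$ and $x_W$. The choice $\Xi=aa'^\top-a'a^\top$ meets the constraints and gives $\dot\mu=\mu\ne0$.

*Order four.* Theorem 2 applies to every $\Phi\in\mathcal P$. ∎

## VII. The Size of the Spectral Ambiguity

The equivalent networks of Section VI lie near the true one. We now show that they can also lie at the opposite end of the stability range.

### A. A three-channel example

Let only $\gamma_1$ vary, within $(0,10)$. Give both of the following networks clearing noise $N(0,I)$:
$$\Phi=\begin{pmatrix}0.1&0.5&0\\0&0&2\\0&0&0\end{pmatrix},\qquad \tilde\Phi=\begin{pmatrix}0.1&0.1&1\\0&0.8&0\\0&0&0\end{pmatrix}.$$
Both have $S=0.1$, $P=0$ and $y=v_1+0.5v_2+v_3$. Their dark responses are $z=(v_2+2v_3,\ v_3)$ and $\tilde z=(5v_2,\ v_3)$. Each has covariance $(2.5,\ 1)$ with $y$. Use (7), and take Gaussian post-window noise with
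$$\mathrm{Cov}(w)=\theta^2\begin{pmatrix}1&0&0\\0&21&-2\\0&-2&1\end{pmatrix},\qquad\mathrm{Cov}(\tilde w)=\theta^2I.$$
By Lemma 5(c), the outputs have the same law along every gain path. Yet $\rho(\Phi)=0.1$ and $\rho(\tilde\Phi)=0.8$. These values lie on opposite sides of the monitoring boundary $0.56$ used in the case study of [1].

### B. An open set of examples

**Proposition 1 (Nearly maximal ambiguity).** Let $1\le k<n/2$ and $0<\epsilon<1/2$. There are a nonempty open set $\mathcal O\subset\mathcal P$ and a number $\tau>0$ with the following property. Every $\Phi\in\mathcal O$ has $\rho(\Phi)<\epsilon$. With $v\sim N(0,I)$ and $w\sim N(0,\tau I)$, it is equivalent to a model with $\tilde\Phi\in\mathcal P$, $\tilde v\sim N(0,I)$, Gaussian $\tilde w$, and $\rho(\tilde\Phi)>1-\epsilon$.

*Proof.* Choose $c>1$ such that $\alpha=1/(c^2+\tfrac12)<\epsilon$, and set
$$A^0=\begin{pmatrix}1&-c\\0&1\end{pmatrix}\oplus I_{m-2},\qquad \tilde A^0=\begin{pmatrix}\alpha&-1/(2c)\\0&1\end{pmatrix}\oplus I_{m-2}.$$
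Since $m-1\ge k$, there is a positive $m\times k$ matrix $F$ of rank $k$ whose first row is $c+1/(2c)$ times its second row $f^\top$. Then $A^0F=\tilde A^0F$, and this matrix is positive, with first row $f^\top/(2c)$. Call its transpose $Q^0$.

The first two columns of $Q^0A^0$ are $f/(2c)$ and $f/2$. Those of $Q^0\tilde A^0$ are $\alpha f/(2c)$ and $(1-1/(4c^2))f$. The other columns of both products equal those of $Q^0$. Hence both products are positive.

For $\eta>0$, define
$$A=A^0-\eta\mathbf1\mathbf1^\top,\quad \tilde A=\tilde A^0-\eta\mathbf1\mathbf1^\top,\quad Q^\top=AF=\tilde AF,\quad P=\eta^2F,\quad S=\eta\mathbf1\mathbf1^\top.$$
For small $\eta$, both $\Phi[A]$ and $\Phi[\tilde A]$ in (4) are positive. As $\eta\to0$, the first tends to a strictly upper triangular matrix. Since $\mathcal D$ is compact, it is admissible with spectral radius below $\epsilon$ for small $\eta$. For the second, $\rho(I-\tilde A)\to1-\alpha<1$, so $\tilde G\ge0$ and Lemma 1 gives admissibility. It has a diagonal entry exceeding $1-\epsilon$. Moreover $GQ^\top=F=\tilde GQ^\top$, and $Q$ has rank $k$.

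Now take any $\Phi'$ near $\Phi[A]$, with coordinates $(S',P',Q',G')$. Let $\Pi'$ be the orthogonal projector onto $\ker Q'$, and replace $G'$ by
$$\tilde G'=G'+(\tilde G-G)\Pi'.$$
This matrix depends continuously on $\Phi'$ and equals $\tilde G$ at $\Phi'=\Phi[A]$. It also satisfies $\tilde G'Q'^\top=G'Q'^\top$. All the strict inequalities above therefore persist on a small neighborhood $\mathcal O$. A sufficiently large $\tau$ makes $\Omega$ in (13) positive definite throughout $\mathcal O$. Lemma 5(c) completes the proof. ∎

**Remark 3 (Nearly Gaussian noise).** As in ICA [20], the obstruction persists in finite samples when the noise is close to Gaussian. Take an equivalent pair from Theorem 3(ii) or Proposition 1. In both models, replace each of the $g$ Gaussian dark noises by a centered law whose Kullback–Leibler divergence from it is at most $\Delta$. By Pinsker's inequality, each $T$-period output law moves by at most $\sqrt{Tg\Delta/2}$ in total variation. A test between the two models with both error probabilities at most $1/4$ therefore needs $T\ge1/(8g\Delta)$.

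## VIII. Conclusion

Under the assumptions of [1], the cross pattern is all that partial gain variation identifies in the resolvent of a positive network. One constant gain removes every upper bound on the spectral radius below one.

Independent channel noise improves this by an exactly determined amount. For generic positive networks with $n\ge5$, covariances require half of the gains to vary. Third and fourth moments require two gains and one gain, provided the corresponding cumulants are nonzero. Under Gaussian noise, no estimator improves on the covariance threshold.

We have not treated serial dependence as a source of identification, clearing noise with a few common factors, or optimal estimation rates above the thresholds.
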